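# Collaborative Filtering with Graph Information: Exact Limits and an Optimal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs on users and items improve low rank matrix completion, but existing guarantees do not say by how much. We answer this question exactly in the Gaussian model that underlies graph regularized matrix factorization. For arbitrary row and column graphs, and more generally arbitrary covariances, we determine the smallest achievable mean squared error when the rank grows and the sampling level is critical. The error is given by a fixed point equation with one unknown per vertex. The result includes the cold start regime, in which almost all rows and columns contain no observation. We also give an algorithm, built from sparse products and Laplacian solves, that comes within any fixed $\varepsilon$ of this error. In this regime, therefore, no graph creates a gap between statistical and computational limits. As a consequence we obtain the sharp sample threshold for nontrivial prediction.

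## 1 Introduction

In collaborative filtering, we see $N$ noisy entries of an $m\times n$ matrix of rank $k$ and predict the others. Often the rows and columns are vertices of known graphs. Rao, Yu, Ravikumar and Dhillon [1] use this information through the program

$$\min_{W,H}\ \tfrac12\|\mathcal P_\Omega(Y-WH^T)\|_F^2+\tfrac12\big\{\operatorname{tr}(W^TL_wW)+\operatorname{tr}(H^TL_hH)\big\},\tag{1}$$

where $L_w,L_h$ are shifted graph Laplacians. They give a fast solver, GRALS, and ask whether graphs lead to better guarantees under uniform sampling. Their error bound has order $k(m+n)\log(m+n)/N$. The graphs enter only through a spikiness parameter, which they compare with its graph-free counterpart by simulation.

A full answer has to cover two effects. A weakly informative graph changes the error by a constant factor, which bounds up to constants cannot detect. A strongly informative graph permits prediction when $N\ll m+n$. We treat both in the model for which (1) computes the posterior mode. Our contributions are as follows:

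- We find the exact asymptotic error of the best estimator. The graphs need not be random, regular or sparse, and we assume no limiting spectrum.
- We give a polynomial time method that attains this error to any fixed accuracy, with no warm start.
- We show that graph correlations never increase the optimal error, and we locate the threshold for nontrivial prediction. For factors with unit variances and noise variance $\sigma^2$, it is $N=k(1+\sigma^2)\sqrt{m_{\rm eff}\,n_{\rm eff}}$. Here $m_{\rm eff}=(\operatorname{tr}L_w^{-1})^2/\operatorname{tr}L_w^{-2}$, and $n_{\rm eff}$ is defined likewise.

**Related Work and Key Differences**

Koltchinskii and Rangel [3] bound minimax rates for low rank kernels that are smooth on a graph. Wang et al. [4] analyze a nonconvex graph-based method, and Yang and Ma [5] reduce the sample complexity when features are available. These results hold up to constants or logarithmic factors. Ahn et al. [6] obtain a sharp threshold for binary ratings that are constant on the communities of a stochastic block model.

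Without graphs, exact errors for matrix completion were predicted by Kabashima et al. [7] using statistical physics; see also the message passing method of [8]. The closest rigorous work is that of Zhang and Mondelli [9]. After whitening, their model is a fully observed rank one matrix with correlated Gaussian factors. They find its Bayes error, and their spectral method reaches the recovery threshold under a condition checked numerically. Our threshold for constant variances has the same form as theirs. Aubin et al. [10] study related rank one models with generative priors. In our setting the rank grows, a vanishing fraction of entries is seen, and each observation has constant signal-to-noise ratio. The uncertainty at each vertex then feeds back into the effective noise, so the answer depends on more than the spectra of the graphs.

Several of our tools have precedents. Deducing a lower bound from an algorithm is the area argument of [11, 12]. Diagram expansions of message passing appear in [13], and self-avoiding polynomials in [14]. Analyzing a spectral start through an oracle iteration follows [15]. Lemma 1 is a weighted form of the graph sum bound of Mingo and Speicher [16], and Lemma 2 adapts the classical genus expansion.

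## 2 Graph-Structured Gaussian Factors

We use the generative model of Zhou et al. [2]. Let $L_w,L_h$ be known positive definite matrices. The main example is $\lambda_L\mathbf{Lap}+\lambda I$, but other functions of a Laplacian and inverses of feature kernels are also allowed.

Put $d=m+n$, $L=\operatorname{diag}(L_w,L_h)$ and $C=L^{-1}$. The stacked factor $X=[W;H]\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,C)$ columns, and the target is $Z=WH^T/\sqrt k$. We draw $N$ positions independently and uniformly. An observation $e$ at position $(i,j)$ has the value

$$Y_e=Z_{ij}+\sigma\xi_e,\qquad \xi_e\sim\mathcal N(0,1).$$

The risk of an estimator $\hat Z$ is $\mathbb E\|\hat Z-Z\|_F^2/(mn)$. Its infimum over all estimators is denoted $\mathrm{MMSE}$.

**Notation:** Rows and columns form the two *sides* of a set of $d$ vertices. We write $\operatorname{avg}_y$ for the uniform average over one side. When a vertex $x$ or $z$ is fixed, this is the opposite side. Let $U_x\in\mathbb R^k$ denote row $x$ of $U$, and let $c_x=C_{xx}$. Set

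$$D=N/k,\qquad \mu_i=D/m\ \text{ for rows},\qquad \mu_j=D/n\ \text{ for columns},\qquad M=\operatorname{diag}(\mu).$$

Vectors indexed by vertices also stand for diagonal matrices, and inequalities between them are entrywise.

**The critical regime:** We consider any sequence of problems such that, for a constant $K\ge1$,

$$K^{-1}\le\sigma\le K,\quad \max_x c_x\le K,\quad \|M\|\le K,\quad \|CM\|\le K,\quad k\to\infty,\quad k^2/N\to0.\tag{A}$$

The bound on $CM$ says that no eigenvector of either graph is oversampled by more than a constant factor. In the normalization $L\succeq I$ of [1], the three bounds on $C$ and $M$ hold for *every* pair of graphs when $N\le Kk\min(m,n)$. Assumption (A) does not require $m$ and $n$ to be comparable, and it allows $N\ll m+n$.

**Effective precision:** For a vector $\theta\ge0$ and vertices $x,y$ on opposite sides, define

$$G_\theta=(L+M\theta)^{-1},\qquad q_x=c_x-(G_\theta)_{xx},\qquad \tau_{xy}=\sigma^2+c_xc_y-q_xq_y,$$

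$$\Phi(\theta)_x=\operatorname{avg}_y\frac{q_y}{\tau_{xy}},\qquad \mathcal E(\theta)=\operatorname{avg}_{i,j}\,(c_ic_j-q_iq_j).\tag{2}$$

If every $X_x$ were observed directly with precision $\mu_x\theta_x$, then $q_x$ would be the explained variance and $\mathcal E(\theta)$ the resulting risk. The map $\Phi$ gives the precision that the observed entries then supply. Its derivative at zero is the nonnegative matrix $J$ given by

$$(J\theta)_x=\operatorname{avg}_y\ \omega_0(x,y)\sum_z\mu_zC_{yz}^2\theta_z,\qquad \omega_0(x,y)=\frac1{\sigma^2+c_xc_y}.$$

We write $\rho(J)$ for its spectral radius.

## 3 Cross-Fitted Graph Regularized Least Squares

### 3.1 One Step

We split the data into independent *folds*. A fold $b$ of mass $|b|$ holds a Poisson number of observations with mean $|b|N$. For a weight function $\omega$ and matrices $U,V\in\mathbb R^{d\times k}$, put

$$R_b(U,V)_z=\frac1{\sqrt k}\sum_{e\in b,\ e=\{z,y\}}\omega(z,y)\Big(Y_e-\frac{U_z\cdot U_y}{\sqrt k}\Big)V_y .$$

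Let $S$ be a set of equal folds with total mass $\beta$. Suppose that, for each $b\in S$, we have an estimate $U^b$ of precision $\theta$ that was computed without fold $b$. With $\omega=1/\tau(\theta)$, the update is

$$\theta^+=\beta\Phi(\theta),\qquad T_b=G_{\theta^+}\big[R_b(U^b,U^b)+|b|M\Phi(\theta)U^b\big],\qquad U^+=\sum_{b\in S}T_b.\tag{3}$$

If all the $U^b$ were equal to $U$, this would read $U^+=U-G_{\theta^+}(LU-\sum_bR_b)$. That is a Newton step for a weighted form of (1), with the Hessian of the loss replaced by a diagonal matrix.

### 3.2 Initialization

Given $S$ and an even integer $\ell$, cut each fold of $S$ into $\ell$ equal subfolds. Let $\mathbf Y_b$ be the sparse symmetric matrix with $\mathbf Y_bV=R_b(0,V)$ for the weight $\omega_0$. For a set $I$ containing all but $\ell-r$ of the subfolds, define

$$F_0=CM,\qquad F_r(I)=\sum_{b\in I}C\,\mathbf Y_bF_{r-1}(I\setminus b).$$

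Let $\beta_r$ be the mass of such a set, and let $\Lambda_r=\prod_{j=1}^r(\beta_j\rho(J))$. With constants $p,t$ chosen in Appendix C.3, put

$$F=F_\ell/\Lambda_\ell,\qquad \Pi=I_d-(I_d-FF^T/p)^{\lceil p/t^2\rceil}.$$

Both matrices are block diagonal. From a reserved fold $0$ and the weight $1$, form the row–column block of $\Pi\mathbf Y_0\Pi$. The *seed* $\hat V(S)$ stacks its top $k$ left and right singular vectors, scaled by $\sqrt m$ and $\sqrt n$.

To tune the first step, let $V$ be $\Pi X$, rescaled on each side so that $\operatorname{avg}_y\mathbb E|V_y|^2=k$. For a set $S$ of mass $\beta$, whose seeds come from the sets $S\setminus b$, the first step uses

$$\omega(z,y)=\omega_z=\frac{\operatorname{avg}_y\mathbb E X_y\cdot V_y}{\operatorname{avg}_y(\sigma^2+c_zc_y)\mathbb E|V_y|^2},\qquad \theta^1_z=\frac{\beta\omega_z}k\operatorname{avg}_y\mathbb EX_y\cdot V_y,\qquad T_b=G_{\theta^1}R_b(0,\hat V(S\setminus b)).\tag{4}$$

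The expectations depend only on the model.

### 3.3 The Full Procedure

Let $\mathcal K$ be the set of matrices $U=[U_w;U_h]$ with $\|U_w\|^2\le4Km$, $\|U_h\|^2\le4Kn$ and $|U_x|^2\le4Kk$ for all $x$. To *clip* a matrix into $\mathcal K$, truncate the singular values of each side and then shorten the rows.

Given $\varepsilon$, output zero if the largest fixed point of $\Phi$ has all entries at most $\varepsilon$. Otherwise choose constants $\bar r,B,\ell$ as in Appendix C.5. Form folds $0,\dots,B-2$ of mass $1/B$. The $N$ observations suffice for this with probability tending to one; if they do not, output zero.

For $r=0,\dots,\bar r$, compute an estimate for every $S\subseteq\{1,\dots,B-2\}$ that omits $\bar r-r$ folds:

1. If $r=0$, take the seed $\hat V(S)$.
2. If $r\ge1$, compute the terms $T_b$ from the estimates for the sets $S\setminus b$. Use (4) if $r=1$ and (3) otherwise. Multiply each term on the right by the orthogonal matrix that brings it closest to the first term, in the norm $\|M^{1/2}\cdot\|_F$. Add the terms and clip.

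From the final estimate $[\hat W;\hat H]$, output $\hat W\hat H^T/\sqrt k$.

**Remark on Cost.** Tuning takes polynomial time and does not use the data. The rest takes $O(k\log d)$ linear solves with $L$ plus a diagonal matrix, and $O((Nk+dk^2)\log d)$ further arithmetic operations. For graph Laplacians, such systems can be solved in time nearly linear in the size of the graphs [20]. The constants depend only on $K$ and $\varepsilon$.

## 4 The Fixed Point Equation

Iterative methods can stall at a poor fixed point while a better one exists. The following result excludes this for every $L$.

**Theorem 1.** *Under (A), $\Phi$ is monotone and bounded by $K^3$. It has a largest fixed point $\theta^\star$, which dominates every $\theta$ with $\theta\le\Phi(\theta)$. With implied constants depending only on $K$:*

*(a) For $t\in[0,1]$, we have $\Phi(t\theta)\ge t\Phi(\theta)+K^{-3}t(1-t)\Phi(\theta)^2$.*

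*(b) We have $\max\theta^\star\lesssim\min\theta^\star$. If $0\le\theta\le\Phi(\theta)+\delta$ with $\delta\le1$, then $\theta\le\theta^\star+O(\sqrt\delta)$.*

*(c) For $s\ge0$ and $u>0$, the equation $\theta=u+s\Phi(\theta)$ has a unique solution $\theta_{s,u}$, which is smooth in $(s,u)$.*

The proof is in Appendix A.

## 5 Exact Error in the Presence of Noisy Measurements

Our main result identifies $\mathcal E(\theta^\star)$ as both the statistical and the computational limit.

**Theorem 2.** *Assume (A).*

*(i) Every estimator has risk at least $\mathcal E(\theta^\star)-o(1)$.*

*(ii) If also $k\ge\log^7(m+n)$, then for every fixed $\varepsilon\in(0,1)$ the method of Section 3 has risk at most $\mathcal E(\theta^\star)+O_K(\varepsilon)+o(1)$. In particular,*

$$\mathrm{MMSE}=\mathcal E(\theta^\star)+o(1).$$

The full proof occupies Appendices B and C.

**Proof Sketch:** The argument has three parts.

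- We expand moments of the iterates over surfaces. Terms from different folds are asymptotically uncorrelated, because the diagrams linking them either contain a cycle of observations or cannot be drawn on a sphere. Hence (3) follows the recursion $\theta\mapsto\beta\Phi(\theta)$ (Appendices B and C.1).
- We apply this with an auxiliary direct observation of $X$. The errors of the iteration bound one mutual information from above and from below. The bounds agree, which forces these errors to be optimal (Appendix C.2).
- When $\theta^\star$ is not small, $\Pi$ keeps a constant part of the signal while suppressing noise. This gives a seed, and Theorem 1 carries its precision to $\theta^\star$ in a bounded number of steps (Appendices C.3–C.5).

### 5.1 Comparison to Standard Matrix Completion

The natural graph-free comparison has independent rows $X_x$ with the same variances $c_x$.

**Corollary 1.** *The value $\mathcal E(\theta^\star)$ for $C$ is at most its value for $\operatorname{diag}(C)$.*

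The zero estimator has risk $\mathcal E(0)$. The next result says when it can be beaten.

**Corollary 2.** *Assume (A) and $k\ge\log^7d$. If $\limsup\rho(J)\le1$, every estimator has risk at least $\mathcal E(0)-o(1)$. If $\liminf\rho(J)>1$, a polynomial time estimator improves on $\mathcal E(0)$ by a positive constant. If $C_w=L_w^{-1}$ and $C_h=L_h^{-1}$ have constant diagonals $c_w$ and $c_h$, then $\rho(J)=N/N^\star$, where*

$$N^\star=k\Big(1+\frac{\sigma^2}{c_wc_h}\Big)\sqrt{m_{\rm eff}\,n_{\rm eff}},\qquad m_{\rm eff}=\frac{(\operatorname{tr}C_w)^2}{\operatorname{tr}C_w^2},\qquad n_{\rm eff}=\frac{(\operatorname{tr}C_h)^2}{\operatorname{tr}C_h^2}.$$

Both corollaries are proved in Appendix D. Without graphs, $m_{\rm eff}=m$ and $n_{\rm eff}=n$.

**Sample Complexity:** Let both graphs be cycles of length $m$, with $L_w=L_h=\frac h2\mathbf{Lap}+\frac1{2h}I$ and $1\ll h\ll m/k$. Take $N=\gamma km/h$. Then $c_x\to1$, and $(G_\theta)_{xx}\to(1+2\gamma\theta)^{-1/2}$ for constant $\theta$. The optimal error therefore tends to $1-q^2$, where $q$ is the largest root in $[0,1)$ of

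$$\frac1{(1-q)^2}=1+\frac{2\gamma q}{1+\sigma^2-q^2}.$$

This root is positive exactly when $\gamma>1+\sigma^2$. For $h=m^{1/2}$ and $k=m^{1/4}$, the whole learning curve lies at $N\asymp m^{3/4}$, where almost every row and column is empty.

## 6 Discussion

In the critical regime, the value of graph information is described exactly by (2), and all of it can be collected in polynomial time. The optimal method keeps the Laplacian penalty of (1). It also weights each observation by $1/\tau_{ij}$, which accounts for the uncertainty at its two endpoints.

The theorem concerns Gaussian factors with known covariances and growing rank. It does not cover fixed rank, worst case matrices or heavily oversampled eigenvectors, and it does not analyze GRALS itself. The constants in our running time are very large, so a practical version of the method remains to be found.

## A Proof of Theorem 1

We have $\partial q_x/\partial\theta_z=\mu_z(G_\theta)_{xz}^2\ge0$, and the sum over $z$ is at most $K^2$. So $q$ is monotone and $K^2$-Lipschitz in the maximum norm, separately on each side. Since $\sigma^2\le\tau\le2K^2$, the map $\Phi$ is monotone and at most $K^3$. Tarski's fixed point theorem gives $\theta^\star$. Note also that $\mathcal E$ is decreasing and $O(1)$-Lipschitz.

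**(a)** Put $v_x=(G_\theta)_{xx}$. The function

$$1/v_x=\min\{f^T(L+M\theta)f:\ f_x=1\}$$

is concave in $\theta$, so $1/v_x(t\theta)\ge t/v_x(\theta)+(1-t)/c_x$. Replacing $\theta$ by $t\theta$ therefore multiplies each of $v_x$ and $v_x/q_x=(c_x/v_x-1)^{-1}$ by at most $1/t$.

Let $\psi=q_y/\tau_{xy}$. We may assume that $t$ and $\psi(\theta)$ are positive. The identity

$$\frac1\psi=\frac{\sigma^2}{c_y}+v_x+\Big(\frac{\sigma^2}{c_y}+c_x\Big)\frac{v_y}{q_y}$$

gives $1/\psi(t\theta)\le t^{-1}\big(1/\psi(\theta)-(1-t)\sigma^2/c_y\big)$. Hence $\psi(t\theta)\ge t\psi+K^{-3}t(1-t)\psi^2$. Average over $y$ and apply Jensen's inequality.

**(b)** Let $\phi=\Phi(\theta)$. On each side, all entries of $\phi$ are comparable to the average of $q$ over the other side. That average is at most $K^2$ times the maximum of $\phi+\delta$ there. Thus

$$\nu:=\max\phi\lesssim\min\phi+\delta .$$

Taking $\theta=\theta^\star$ and $\delta=0$ proves the first claim.

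The second claim is immediate if $\nu$ is at most a large constant times $\sqrt\delta$. Otherwise $\min\phi\gtrsim\nu$. By (a), some $t=1-O(\delta/\nu^2)\in[0,1]$ then satisfies $\Phi(t\theta)\ge t(\phi+\delta)\ge t\theta$. So $t\theta\le\theta^\star$, and $\theta-\theta^\star\le(1-t)(\nu+\delta)\lesssim\sqrt\delta$.

**(c)** Existence follows from monotonicity and boundedness. Suppose that $\theta,\theta'$ are solutions and $t=\min_x\theta_x/\theta'_x<1$. Then (a) gives $\theta\ge t\theta'+(1-t)u$, contradicting the choice of $t$.

Part (a) also gives $\Phi'(\theta)\theta\le\Phi(\theta)$, so $s\Phi'(\theta)\theta\le\theta-u$. The nonnegative matrix $s\Phi'(\theta)$ thus has spectral radius less than one, and the implicit function theorem applies. ∎

## B Moments of the Iterates

### B.1 Kernels, Weights and Fields

A *frame* is a family of vectors $(\varphi_x)$ with $\max_x|\varphi_x|=O(1)$ and $\|\sum_x\mu_x\varphi_x\varphi_x^T\|=O(1)$. A *kernel* is a matrix $g$ that vanishes between the sides and satisfies $g_{xz}=\varphi_x\cdot\psi_z$ within each side, for two frames. By (A), the matrices $I$, $C$, $G_\theta$ and $G_\theta MG_{\theta'}$ are kernels. For any kernel, $\|gM\|$, $\sum_z\mu_zg_{xz}^2$ and $\sum_x\mu_xg_{xz}^2$ are $O(1)$.

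A *weight* is a function $\omega(z,y)=\sum_la_lf_l(z)h_l(y)$ with $|f_l|,|h_l|\le1$ and $\sum_l|a_l|=O(1)$. Entrywise multiplication by a weight is bounded in every Schatten norm. The function $1/\tau_{zy}$ is a weight. Indeed, it is a smooth function of $(c_z,q_z,c_y,q_y)$ near a compact set, and a smooth periodic extension has an absolutely convergent Fourier series.

Let observations arrive as a Poisson process of rate $N$ in time, so that a fold is a time interval. The *basic fields* are $X$ and possibly other jointly centered Gaussian $d\times k$ matrices. They have jointly i.i.d. columns, their cross-covariances are kernels, and they are independent of the sampling and of $\xi$. A *field* is obtained from basic fields by a fixed finite number of the following operations:

1. Addition, multiplication by a bounded deterministic diagonal matrix, or $U\mapsto gMU$.
2. *Sampling:* $x\mapsto k^{-1/2}\sum_{e=\{z,y\}\in b}g_{xz}\,\omega(z,y)\,s_eV_y$. Here $z$ is on the side of $x$, and $s_e$ is either $\xi_e$ or $U_z\cdot U'_y/\sqrt k$.
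3. *Averaging:* $z\mapsto\operatorname{avg}_y\omega(z,y)(U_z\cdot U'_y)V_y$.

In the last two operations, $z$ is the *near* end and $y$ the *far* end. A field *avoids* $b$ if it samples only from folds disjoint from $b$. Write

$$[U,V]_x=\frac1k\mathbb E\,U_x\cdot V_x,\qquad \langle U,V\rangle=\frac1N\sum_x\mu_xU_x\cdot V_x,\qquad \|U\|_\mu^2=\langle U,U\rangle .$$

For random matrices, $U\approx V$ means $\mathbb E\|U-V\|_\mu^2\to0$. For deterministic vectors, $f\approx f'$ means that $|f-f'|$ has average $o(1)$ on each side.

**Lemma 1.** *Fix a connected multigraph without bridges. Put a kernel on each edge and a bounded function on each node. Fix the position of one node, and sum the product of all factors over the other positions with weights $\mu$. The result is $O(1)$.*

**Proof** A loop is a bounded function of its node. We can remove leaf blocks one at a time, since the claim for a block replaces it by a bounded function of its cut node. It therefore suffices to treat a single block.

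Choose an edge $\{s,t\}$, where $s$ is the fixed node. There is an ordering from $s$ to $t$ in which every other node has both an earlier and a later neighbor (an $st$-numbering [21]). Orient all edges forward, except that the chosen edge goes from $t$ to a copy of $s$ placed last. Every free node now has incoming and outgoing edges.

The sum is a product of operators between two bounded vectors. A free node contributes

$$\sum_x\mu_xf(x)\Big(\bigotimes_{\rm out}\varphi_x\Big)\Big(\bigotimes_{\rm in}\psi_x\Big)^T,$$

tensored with the identity on the edges that pass over it. A tensor product of frames is a frame, because $\|A\circ A'\|\le\|A\|\max_xA'_{xx}$ for positive semidefinite $A,A'$. By Cauchy–Schwarz, each operator has norm $O(1)$. ∎

### B.2 Expansion over Surfaces

**Lemma 2.** *For any fields, the following hold uniformly over $x,y$ on opposite sides.*

*(a) $U_x\cdot V_x/k$ has bounded moments of all orders and variance $O(1/k)$.*

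*(b) $U_x\cdot V_y/\sqrt k$ has bounded moments of all orders, and*

$$k^{-1}\mathbb E(U_x\cdot V_y)(U'_x\cdot V'_y)=[U,U']_x[V,V']_y+O(k/D).$$

*(c) Let $P$ be the output of the averaging operation minus $aU$, where $a_z=\operatorname{avg}_y\omega(z,y)[U',V]_y$. Then $[P,P]_x=O(k/D)$.*

*(d) On either side, $\Gamma=\operatorname{avg}_yV_yU_y^T$ satisfies $\mathbb E\|\Gamma-\gamma I_k\|_F^2=o(k)$, where $\gamma=\operatorname{avg}_y[U,V]_y$. If $U=V$, then $\mathbb E\operatorname{tr}\Gamma^{2r}=O(k)$ for each fixed $r$.*

**Proof** *Diagrams.* Consider a product of $s$ factors of the form $U_x\cdot V_x/k$. By linearity, assume that there are no additions and that each weight is a product $f(z)h(y)$. Call each sampling or averaging operation a *ribbon*.

Partition the sampling ribbons according to which use the same observation. By the Mecke formula, a sum over distinct Poisson points becomes an integral against the intensity. Each distinct observation therefore contributes a bounded mass times

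$$\frac N{mn}=\frac kD\,\mu_z\mu_y.$$

We regard each averaging ribbon as having an observation of its own. This is consistent because $\operatorname{avg}_y=\frac kD\cdot\frac1k\sum_y\mu_y$.

Next apply Wick's formula to all Gaussian variables. A *diagram* consists of a partition and a Wick pairing. The number of diagrams is bounded.

*Positions.* Kernels and Wick covariances join the position variables into connected *clusters*, each within one side. The observations are the edges of a connected graph on the clusters. Let $n_o$ and $n_c$ count observations and clusters. This graph has cycle rank $n_o-n_c+1$.

*Coordinates.* Draw a ribbon as a rectangle with a near end and a far end. One long edge carries the coordinate index of $U_z\cdot U'_y$. The other carries the index shared by $V_y$ and the output. Following an index through kernels, Wick pairs and the outer inner products joins the corners in pairs by *links*.

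Each ribbon carries a factor $1/k$. For two paired noise variables, link the corresponding unused corners at both ends. This creates one additional free index, so the same convention gives the correct factor $k^{-2}\cdot k$.

Attach a disc to every cycle formed by ribbon ends and links. Then cap every cycle formed by long edges and links with a face. An index cycle that meets no ribbon counts as a sphere with one disc and one face. We obtain a closed surface with $n_v$ discs, $n_r$ ribbons, $n_f$ faces and $n_s\le s$ components. Its Euler characteristic satisfies

$$\chi=n_v-n_r+n_f\le2n_s .$$

The sum over coordinates equals $k^{n_f}$.

*Size of a diagram.* Each disc traces a closed walk within one cluster. Together these walks use every edge of the cluster exactly once, so clusters have no bridges. By Lemma 1, the cluster of $x$ contributes $O(1)$ and every other cluster contributes $O(D)$.

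Form the incidence graph between clusters and surface components, with one edge per disc. It is connected, so its cycle rank $h=n_v-n_c-n_s+1$ is nonnegative. Up to a constant, the diagram is bounded by

$$k^{-s}\Big(\frac kD\Big)^{n_o}D^{n_c-1}k^{n_f-n_r}=\Big(\frac kD\Big)^{n_o-n_c+1}k^{-(2n_s-\chi)-h-(s-n_s)}.\tag{5}$$

Recall that $k/D=k^2/N\to0$.

**(a)** The moments are bounded by (5). The variance is the sum of the diagrams with $s=2$ in which the two factors share a Wick pair or an observation. If $n_s=1$, we gain a factor $1/k$. Otherwise both components have discs in both end clusters of a shared observation, so $h\ge1$.

**(b)** In a product of $2r$ such factors, group the factors into $r$ extra ribbons from $x$ to $y$, each with its factor $1/k$. Two clusters now have a fixed position, so the bound becomes

$$(k/D)^{n_o-n_c+2}\,k^{n_c-2+n_f-n_r}.$$

Every component has a disc in each of these two clusters. Hence $n_v\ge n_c-2+2n_s$, and the exponent of $k$ is nonpositive. The exponent of $k/D$ is the cycle rank of the cluster graph after adding an edge $xy$. This bounds the moments.

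If the fields at $x$ share an observation or a Wick pair with those at $y$, this cycle rank is positive. The remaining diagrams give the expectation for two independent copies of the model. By rotation invariance, $\mathbb E\,U_xU_x'^T=[U,U']_xI_k$, which gives the stated main term.

**(c)** By (b), $[P,P']_x=O(k/D)$ for every field $P'$. Take $P'=P$.

**(d)** Let $X'$ be an independent standard Gaussian matrix. Averaging produces the field $z\mapsto\Gamma X'_z$, so (c) gives the first claim. Averaging $r$ times produces $\Gamma^rX'_z$, so (a) gives the second. ∎

### B.3 Orthogonality of Folds

**Lemma 3.** *Let $U,V$ avoid $b$, and let $g$ be a kernel. Let $\Xi_b$ be $gR_b(U,V)$ minus its conditional expectation given everything outside fold $b$. Then*

$$gR_b(U,V)\approx gM(aX-a'U)+\Xi_b,$$

*where $a_z=|b|\operatorname{avg}_y\omega(z,y)[X,V]_y$ and $a'_z=|b|\operatorname{avg}_y\omega(z,y)[U,V]_y$. Moreover:*

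*(a) $[\Xi_b,P]=0$ for every field $P$ that avoids $b$.*

*(b) With $\tau^U_{zy}=\sigma^2+c_zc_y-2[X,U]_z[X,U]_y+[U,U]_z[U,U]_y$,*

$$[\Xi_b,\Xi_b]_x=|b|\sum_z\mu_zg_{xz}^2\operatorname{avg}_y\omega(z,y)^2\tau^U_{zy}[V,V]_y+o(1).$$

*(c) If $\Xi_{b'}$ is formed on a disjoint fold $b'$ from inputs that avoid $b'$, then $[\Xi_b,\Xi_{b'}]_x=o(1)$.*

In (c), the inputs of each term may use the other term's fold.

**Proof** The conditional expectation is $|b|gM$ applied to a difference of two averaging operations. Lemma 2(c) gives the first display, and (a) follows by conditioning. For (b), use the variance formula for a Poisson sum and then Lemma 2(a,b).

For (c), let $o,o'$ be the outermost ribbons of the two terms. Replacing a term by its conditional expectation keeps exactly those diagrams in which its outermost ribbon is alone on its observation. By inclusion–exclusion, $[\Xi_b,\Xi_{b'}]_x$ is the sum of the diagrams in which neither $o$ nor $o'$ is alone.

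By (5), such a diagram is $o(1)$ unless the cluster graph is a tree, each cluster has exactly one disc, and the surface is a sphere. Suppose that all three conditions hold.

The observations $e,e'$ of $o,o'$ are distinct. They join the disc $v_0$ at $x$ to distinct discs $v,v'$. Since inputs avoid their own folds, a second ribbon $p'$ on $e$ belongs to the inputs of $o'$. Likewise, a second ribbon $p$ on $e'$ belongs to the inputs of $o$. The far inputs of $o$ never use $e$, so they stay in the branch of the tree beyond $e$. Therefore $p$ belongs to the near input of $o$.

Draw a closed curve along the middles of $o$ and $p'$ and through the interiors of $v_0$ and $v$. Draw a second curve as follows. Start at the near input corner of $o$, and follow the links and ribbons of that input to $p$. Cross $v'$, return along $o'$, and follow the outer link to the output corner of $o$. So far this curve has not met the first. Close it across the near end of $o$.

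The two closed curves cross exactly once, which is impossible on a sphere. ∎

## C Proof of Theorem 2

### C.1 Calibrated Fields

Call a field $U$ *calibrated at $\theta$* if $[X,U]\approx[U,U]\approx q(\theta)$. In that case $[X-U,X-U]\approx c-q(\theta)$, and Lemma 2(b) gives

$$\operatorname{avg}_{i,j}\Big|\mathbb E\big(Z_{ij}-U_i\cdot U_j/\sqrt k\big)^2-(\tau_{ij}(\theta)-\sigma^2)\Big|\to0.\tag{6}$$

For the lower bound we also allow the auxiliary observation $\tilde X_u=(uM)^{1/2}X+X'$, where $u\ge0$ is fixed and $X'$ is standard Gaussian.

**Lemma 4.** *Suppose that each $U^b$ avoids $b$ and is calibrated at $\theta$. In (3), take $\theta^+=u+\beta\Phi(\theta)$, and add $G_{\theta^+}(uM)^{1/2}\tilde X_u$ to $U^+$. Then $U^+$ is calibrated at $\theta^+$.*

**Proof** Write $G=G_{\theta^+}$ and $A=M\theta^+$. Lemma 3 gives

$$T_b\approx|b|GM\Phi(\theta)X+\Xi_b,\qquad [\Xi_b,\Xi_b]\approx|b|\operatorname{diag}(GM\Phi(\theta)G).$$

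By orthogonality, $U^+\approx GAX+\Xi$, where $\Xi$ is uncorrelated with linear functions of $X$ and $[\Xi,\Xi]\approx\operatorname{diag}(GAG)$. Finally,

$$G(ACA+A)G=GAC=C-G.\qquad∎$$

Now fix $s,u>0$, and let $\mathcal Y_s$ denote the observations up to time $s$. Split them into $B$ equal folds. Starting from $U=0$, apply Lemma 4 for $\bar r$ rounds, building the estimate for each set $S$ from those for the sets $S\setminus b$. Every round uses mass at least $(1-\zeta)s$, where $\zeta=\bar r/B$.

If the current precision is at least $t\theta_{s,u}$ with $t\le1$, then by Theorem 1(a) the next is at least

$$\big((1-\zeta)t+\kappa(1-t)\big)\theta_{s,u},\qquad \kappa=\frac u{u+sK^3}.$$

Choose $\bar r$ large and then $B$ large. For each $\varepsilon>0$, we obtain a field that is computable from $(\mathcal Y_s,\tilde X_u)$ and calibrated at some

$$\theta\ge(1-\varepsilon)\theta_{s,u}.\tag{7}$$

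### C.2 The Lower Bound

Let $\mathcal I(s,u)=I(X;\mathcal Y_s\mid\tilde X_u)/N$. We compare it with

$$\Psi(s,u)=\frac1{2D}\Big[\log\frac{\det(L+M\theta)}{\det(L+uM)}-\sum_x\mu_x(\theta_x-u)(c_x-q_x)\Big]+\frac s2\operatorname{avg}_{i,j}\log\frac{\tau_{ij}}{\sigma^2},$$

evaluated at $\theta=\theta_{s,u}$ and $q=q(\theta)$. When $\theta$ and $q$ are treated as independent variables, this expression is stationary at that point. Theorem 1(c) therefore gives $\Psi(0,u)=0$ and

$$\partial_s\Psi=\frac12\operatorname{avg}_{i,j}\log\frac{\tau_{ij}(\theta_{s,u})}{\sigma^2},\qquad \partial_u\Psi=\frac1{2D}\sum_x\mu_x\big(q_x(u)-q_x(\theta_{s,u})\big).\tag{8}$$

Here $q(u)$ denotes the value at the constant vector $u$.

**Lemma 5.** *For fixed $u>0$, we have $\mathcal I(2,u)\ge\Psi(2,u)-O_K(1/u)-o(1)$.*

**Proof** Condition on $\tilde X_u$ and the sampled positions. Write $X=X^1+X^2$, where $X^1$ is the posterior mean. The columns of $X^2$ have covariance $G=G_u$. Put $v_x=G_{xx}$, and decompose

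$$WH^T=W^1(H^1)^T+W^1(H^2)^T+W^2H^T .$$

Given $H$ as well, the observations are Gaussian with covariance

$$(\Sigma_1)_{ee'}=\sigma^2\mathbf 1_{e=e'}+G_{ii'}\,H_j\cdot H_{j'}/k,$$

where $e,e'$ have positions $(i,j),(i',j')$. The conditional information about $W$ is thus $\frac12\mathbb E\log\det(\Sigma_1/\sigma^2)$.

Let $\Sigma_2$ be the average of $\Sigma_1$ over $H^2$, and put $(\Sigma_3)_{ee'}=(\Sigma_2)_{ee'}+G_{jj'}W^1_i\cdot W^1_{i'}/k$. The term $W^2H^T$ is uncorrelated with $H^2$. Bound the conditional entropy of $H^2$ by that of a Gaussian with the covariance of its linear regression error. This shows that the information about $H$ is at least $\frac12\log(\det\Sigma_3/\det\Sigma_2)$.

Each $\Sigma_l$ dominates $\sigma^2I$. By Taylor's theorem, deleting its off-diagonal entries changes its log determinant by at most their squared sum divided by $2\sigma^4$. Since $\|GM\|\le1/u$, the average of $G_{xx'}^2$ within a side is at most $K/(uD)$. Also,

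$$\operatorname{avg}_{j,j'}\mathbb E(H_j\cdot H_{j'}/k)^2=O(1/D+1/k)=O(1/k),$$

and the same holds for $W^1$. The expected off-diagonal squared sum is therefore $O(N^2/(uDk))=O(N/u)$.

The diagonal entries of $\Sigma_1$ and $\Sigma_2$ concentrate at $\sigma^2+v_ic_j$. Those of $\Sigma_3$ concentrate at $\sigma^2+v_ic_j+q_iv_j=\tau_{ij}(u)$. By the chain rule,

$$\mathcal I(2,u)\ge\operatorname{avg}_{i,j}\log(\tau_{ij}(u)/\sigma^2)-O(1/u)-o(1).$$

The first term is at least $\Psi(2,u)$, by (8) and $\theta_{s,u}\ge u$. ∎

**Proof of Theorem 2(i)** We have

$$N\mathcal I=I(X;\mathcal Y_s)+I(X;\tilde X_u\mid\mathcal Y_s)-I(X;\tilde X_u).$$

By the I-MMSE identity [18], the $u$-derivative of each of the last two informations is half the corresponding minimum squared error for $M^{1/2}X$. Thus (7) and (8) give $\partial_u\mathcal I\le\partial_u\Psi+o(1)$ for each fixed $(s,u)$.

These derivatives are bounded. Integrate from $u$ to $u'$ by dominated convergence, apply Lemma 5 at $u'$, and then take $u'$ arbitrarily large. For every fixed $u>0$, this gives

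$$\mathcal I(2,u)\ge\Psi(2,u)-o(1).\tag{9}$$

Let $\epsilon_{ij}(s)=\mathbb E\operatorname{Var}(Z_{ij}\mid\mathcal Y_s,\tilde X_u)$. The derivative $\partial_s\mathcal I$ is the information in one additional observation. It is therefore at most $\frac12\operatorname{avg}_{i,j}\log(1+\epsilon_{ij}/\sigma^2)$. Define

$$\Delta_{ij}(s)=\log\tau_{ij}(\theta_{s,u})-\log(\sigma^2+\epsilon_{ij}(s)).$$

By (8) and (9), $\int_0^2\operatorname{avg}\Delta_{ij}\,ds\le o(1)$. By (6) and (7), the average negative part of $\Delta_{ij}(s)$ tends to zero for each $s$. Since $\Delta$ is bounded, $\int_0^2\operatorname{avg}|\Delta_{ij}|\,ds\to0$. Hence

$$\int_0^2\big|\operatorname{avg}_{i,j}\epsilon_{ij}(s)-\mathcal E(\theta_{s,u})\big|\,ds\to0.$$

Take a small $\delta>0$, $u=\delta$ and $s\in[1+\delta,1+2\delta]$. With probability tending to one, $\mathcal Y_s$ contains at least $N$ observations. So $\mathrm{MMSE}\ge\operatorname{avg}\epsilon_{ij}(s)-o(1)$.

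Moreover, $\theta_{s,u}\le\Phi(\theta_{s,u})+O(\delta)$. Theorem 1(b) gives $\mathcal E(\theta_{s,u})\ge\mathcal E(\theta^\star)-O(\sqrt\delta)$. Average over $s$ and let $\delta\to0$. ∎

### C.3 The Seed

From now on, $k\ge\log^7d$. If $\max\theta^\star\le2\varepsilon$, the zero estimator satisfies (ii). We prove that the iteration satisfies (ii) whenever $\max\theta^\star\ge\varepsilon/2$, so an approximate value of $\theta^\star$ suffices for choosing between them.

By Theorem 1(a,b), there is $\kappa=\kappa(K,\varepsilon)\in(0,1]$ with

$$\Phi(t\theta^\star)\ge t\big(1+\kappa(1-t)\big)\theta^\star\qquad(0\le t\le1).\tag{10}$$

Letting $t\to0$ shows that $\rho(J)\ge1+\kappa$. We will choose $B$ so that every set of folds or subfolds in use has mass at least $1-\kappa\varepsilon/4$. Then $\beta_r\rho(J)\ge1+\kappa/3$.

In this subsection, constants in $\lesssim$ depend only on $K$ and $\varepsilon$. Terms $o(1)$ may also depend on $B$ and $\ell$.

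**Lemma 6.** *Let $P$ be block diagonal with columns $p_x$, and independent of fold $b$ given $X$. Suppose that $\|PMP^T\|\lesssim1$ and that $\max_x|p_x|$ is bounded along the sequence. For the weights $\omega_0$ and $1$, with probability tending to one,*

$$\|P\,\mathbb E[\mathbf Y_b\mid X]P^T\|\lesssim1,\qquad \|P(\mathbf Y_b-\mathbb E[\mathbf Y_b\mid X])P^T\|\lesssim\max_{\rm sides}\big(\operatorname{avg}_y|p_y|^4\big)^{1/4}+o(1).$$

**Proof** By Gaussian concentration, with probability tending to one, $X\in\mathcal K$ and all $|Z_{ij}|$ and $|\xi_e|$ are at most $\log d$.

The average of $Z_{ij}^4$ along every row and column is also $O(1)$. Indeed, given $W_i$, the quantity $(\operatorname{avg}_jZ_{ij}^4)^{1/4}$ has bounded mean and is an $O(D^{-1/4})$-Lipschitz function of a standard Gaussian vector. Since $\sqrt D\gg\log d$, a union bound applies.

The row–column block of $M^{-1/2}\mathbb E[\mathbf Y_b\mid X]M^{-1/2}$ is $|b|\,\omega\circ(WH^T)/\sqrt{mn}$. This proves the first bound.

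For the second, we use the following consequence of [17, Section 2.3.2] and Young's inequality. If $E$ is a sum of independent centered symmetric $d\times d$ matrices of norm at most $R$, then with probability at least $1-2/d$,

$$\|E\|\lesssim\|\mathbb EE^2\|^{1/2}+\|\operatorname{Cov}(E)\|^{1/2}\log^{3/2}d+R\log^2d.$$

Here $\operatorname{Cov}(E)$ is the covariance matrix of the entries.

Condition on $X$, on $P$, on the size of the fold, and on the symmetric event that all $|\xi_e|\le\log d$. The size is $1+o(1)$ times its mean, which changes the mean matrix by $o(1)$. We have $R=O(\log d/\sqrt k)$ and $\|\operatorname{Cov}(E)\|=O(\log^2d/D)$, so the last two terms vanish. Finally,

$$\|\mathbb EE^2\|\lesssim\max_z\operatorname{avg}_y(\sigma^2+Z_{zy}^2)|p_y|^2,$$

and Cauchy–Schwarz finishes the proof. ∎

For random matrices, define

$$\operatorname{dist}(\hat U,U)=\mathbb E\min\Big\{1,\ \min_{O\in O(k)}\|\hat U-UO\|_\mu\Big\}.$$

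**Lemma 7.** *The field $V$ of Section 3.2 has $\operatorname{avg}_y[X,V]_y\gtrsim1$ on each side, and*

$$\operatorname{dist}(\hat V,V)\lesssim B\Lambda_\ell^{-1/2}+o(1).$$

**Proof** *Growth of the signal.* Let $\psi\ge0$ be a Perron vector of $J$. On each side, the entries of $J\psi$ are comparable to one another. They are also bounded by a constant times the maximum of $\psi$ on the other side. Since $\rho(J)\ge1$, we can normalize so that $\psi\asymp1$.

Put $(Qa)_x=\sum_z\mu_zC_{xz}^2a_z$. By induction with Lemma 3,

$$F_rX\approx CMa^rX+\Xi^r,\qquad [\Xi^r,\Xi^r]\approx Qv^r,$$

where $\Xi^r$ is uncorrelated with linear functions of $X$. Here $a^0=1$, $v^0=0$, and

$$a^r=\beta_rJa^{r-1},\qquad 0\le v^r\le\beta_rJv^{r-1}+O(\|a^{r-1}\|_\infty^2).$$

Comparison with $\psi$ gives $a^r\asymp\Lambda_r$ and $v^r\lesssim\Lambda_r\sum_{j<r}\Lambda_j\lesssim\Lambda_r^2$.

The average of $[X,F_\ell X]\approx Qa^\ell$ on one side is comparable to $Ja^\ell$ on the other. By Lemma 2(a), with probability tending to one, on each side separately,

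$$\langle X,FX\rangle\ge c_1,\qquad \|X\|_\mu,\ \|FX\|_\mu\le C_1.\tag{11}$$

The positive constants $c_1,C_1$ do not depend on $B$ or $\ell$.

*Suppression of noise.* Replace $X$ as the input of $F_r$ by $M^{-1/2}X'$, where $X'$ is an independent standard Gaussian matrix. Then $F_0M^{-1/2}X'$ is a basic field. The same recursion holds with $a^r=0$ and $v^0=1$, so $v^r\lesssim\Lambda_r$.

The quantity $\nu_x=(FF^T)_{xx}/\mu_x$ is the expectation of $|(FM^{-1/2}X')_x|^2/k$ over $X'$. Jensen's inequality and Lemma 2(a) give

$$\mathbb E\operatorname{avg}_x\nu_x^2\lesssim\Lambda_\ell^{-2}+o(1).\tag{12}$$

*The filter.* Lemma 6 with $P=C^{1/2}$ bounds every $\|C^{1/2}\mathbf Y_bC^{1/2}\|$. With probability tending to one, $\|F\|^2$ and $\max_x\nu_x$ are therefore bounded by a constant $p$, which may depend on $B$ and $\ell$. Choose $t=c_1/(2C_1^2)$, and enlarge $p$ so that $p\ge t^2$.

Let $P_t$ be the spectral projector of $FF^T$ for eigenvalues above $t^2$. Then

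$$\tfrac12P_t\preceq\Pi\preceq I,\qquad \Pi\preceq2t^{-2}FF^T.$$

On each side, (11) gives $c_1\le C_1\|P_tX\|_\mu+tC_1^2$. Hence $\langle X,\Pi X\rangle\gtrsim1$ and $\|\Pi X\|_\mu\asymp1$.

Since $\Pi X$ is a field, these quantities concentrate around their means. This proves the first claim. It also shows that the side averages $\gamma_w,\gamma_h$ of $[\Pi X,\Pi X]$ are $\asymp1$.

*The singular vectors.* Apply Lemma 6 to fold $0$ with $P=\Pi M^{-1/2}$, for which $|p_x|^2\lesssim\nu_x$. The row–column block of $P\mathbf Y_0P^T$ is a scalar multiple of the matrix defining the seed. It equals

$$s\,\frac{V_wV_h^T}{\sqrt{mn}}+E,\qquad s=\frac{\sqrt{\gamma_w\gamma_h}}B.$$

By (12), outside an event of vanishing probability, $\|E\|$ has expectation $\lesssim\Lambda_\ell^{-1/2}+o(1)$.

By Lemma 2(d), $V_w/\sqrt m$ and $V_h/\sqrt n$ are within $o(\sqrt k)$ in Frobenius norm of matrices $Q_w,Q_h$ with orthonormal columns. Their operator norms are bounded because $X\in\mathcal K$ and $\|\Pi\|\le1$. The rank $k$ truncation $\hat Q_w\Sigma\hat Q_h^T$ is thus within $O(\sqrt k\|E\|)+o(\sqrt k)$ of $sQ_wQ_h^T$.

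Mirsky's inequality gives the same bound on $\|\Sigma-sI\|_F$. Therefore

$$\|\hat Q_w\hat Q_h^T-Q_wQ_h^T\|_F\lesssim B\sqrt k\,\|E\|+o(\sqrt k).$$

Finally, $A_w=Q_w^T\hat Q_w$ and $A_h=Q_h^T\hat Q_h$ are contractions, so $\|A_w+A_h\|_*\ge\frac12\|A_w+A_h\|_F^2\ge2\operatorname{tr}(A_w^TA_h)$. It follows that

$$\min_O\big(\|\hat Q_w-Q_wO\|_F^2+\|\hat Q_h-Q_hO\|_F^2\big)=4k-2\|A_w+A_h\|_*\le2\|\hat Q_w\hat Q_h^T-Q_wQ_h^T\|_F^2.\qquad∎$$

### C.4 Stability

Define the *ideal iteration* by using $V$ in place of $\hat V$ and omitting rotation and clipping. Its iterates are fields.

The weights in (4) make the signal coefficient in Lemma 3 equal to the variance coefficient. By the calculation in Lemma 4, the first ideal iterate is calibrated at $\theta^1$. Lemma 7 gives $\theta^1\ge t_1\theta^\star$, where $t_1\in(0,1)$ depends only on $K$ and $\varepsilon$. Later ideal iterates are calibrated at the vectors $\theta^r$ given by (3).

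If $\theta^r\ge t\theta^\star$ and $t\le1-\varepsilon$, then (10) gives

$$\theta^{r+1}\ge(1-\kappa\varepsilon/4)(1+\kappa\varepsilon)\,t\theta^\star\ge(1+\kappa\varepsilon/2)\,t\theta^\star.\tag{13}$$

Let $\delta_r$ be the largest value of $\operatorname{dist}$ between a computed estimate and its ideal counterpart at level $r$.

**Lemma 8.** *We have $\delta_{r+1}\le C_2\sqrt{\delta_r}+o(1)$, where $C_2$ depends on $K,\varepsilon,B$ but not on $\ell$.*

**Proof** *One term.* Let $(U,V)$ and $(U',V')$ be jointly independent of fold $b$ given $X$. Put $\eta_{zy}=Z_{zy}-U_z\cdot U_y/\sqrt k$, and define $\eta'$ likewise. Write $\Delta=V-V'$ and $(\mathcal T_\eta V)_z=\operatorname{avg}_y\omega(z,y)\eta_{zy}V_y$.

The mean and variance formulas for a Poisson sum bound the conditional expectation of $\|gR_b(U,V)-gR_b(U',V')\|_\mu^2$ by a constant times

$$\operatorname{avg}_{z,y}\frac{(\eta-\eta')_{zy}^2|V_y|^2+(\sigma^2+\eta_{zy}'^2)|\Delta_y|^2}k+k\|\mathcal T_{\eta-\eta'}V\|_\mu^2+k\|\mathcal T_{\eta'}\Delta\|_\mu^2.\tag{14}$$

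The first average includes both orientations. Suppose that $X,U,U',V\in\mathcal K$. Then:

- $\operatorname{avg}(\eta-\eta')^2\lesssim\|U-U'\|_\mu^2$ and $\max_y\operatorname{avg}_z\eta_{zy}'^2\lesssim1$.
- $k\|\mathcal T_{\eta-\eta'}V\|_\mu^2\lesssim\operatorname{avg}(\eta-\eta')^2$, by the operator norm bound on $V$.
- $\mathcal T_{\eta'}$ has norm $O(k^{-1/2})$ with respect to $\|\cdot\|_\mu$, since $\omega$ is a weight.

So (14) is $\lesssim\|U-U'\|_\mu^2+\|\Delta\|_\mu^2$. If $U=U'=0$, as in the first step, this needs no condition on $V$.

*Clipping.* Clipping is $1$-Lipschitz and commutes with right rotations. If $U$ is calibrated and $\bar U$ is its clipped version, Lemma 2(a,d) gives $\bar U\approx U$.

By the same lemma, the row norms $|U_x|/\sqrt k$ and the residuals have bounded moments of every order. So do the singular values of $U_w/\sqrt m$ and $U_h/\sqrt n$, averaged over their $k$ indices. By interpolation, $\bar U-U$ tends to zero in all the corresponding row and Schatten norms of finite order.

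Apply (14) with $(\bar U,\bar U)$ as the first pair and $(U,U)$ as the second. Hölder's inequality, for scalars and for Schatten norms, shows that every term has expectation $o(1)$. We may thus clip the ideal inputs at levels $r\ge1$ at cost $o(1)$.

The computed input for $S\setminus b$, the ideal input, and the best rotation between them do not depend on fold $b$. Hence the computed and ideal terms satisfy

$$\operatorname{dist}(\hat T_b,T_b)\lesssim\delta_r+o(1).$$

*Alignment.* Write $T_b\approx GAX/|S|+\Xi_b$, where $G=G_{\theta^{r+1}}$ and $A=M\theta^{r+1}$. For $b\ne b'$, Lemma 3 gives $\mathbb E\langle T_b,T_{b'}\rangle=\gamma+o(1)$ with $\gamma=\mathbb E\|GAX\|_\mu^2/|S|^2$.

By (10) and (13), $\Phi(\theta^{r+1})\gtrsim1$. So the side averages of $q(\theta^{r+1})=[X,GAX]$ are $\gtrsim1$. Cauchy–Schwarz now gives $\gamma\gtrsim B^{-2}$.

By Lemma 2(d), uniformly over orthogonal $O$ and with errors vanishing in probability,

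$$\langle T_bO,T_{b'}\rangle=\gamma\Big(1-\frac{\|O-I\|_F^2}{2k}\Big)+o(1),\qquad \|T_b(O-I)\|_\mu^2\lesssim\frac{\|O-I\|_F^2}k+o(1).$$

Suppose that each computed term is within $\delta\le1$ of a rotation of its ideal term. The alignment step then maximizes the first expression up to an error $O(\delta)$. The remaining relative rotation therefore satisfies $\|O-I\|_F^2/k\lesssim\delta/\gamma+o(1)$.

The aligned sum is thus within $O_B(\sqrt\delta)+o(1)$ of a single rotation of the ideal sum. Clipping preserves this bound, and Jensen's inequality completes the proof. ∎

### C.5 Proof of Theorem 2(ii)

Choose the constants in the following order.

1. Choose $\bar r$ so that $t_1(1+\kappa\varepsilon/2)^{\bar r-1}\ge1$. By (13), $\theta^{\bar r}\ge(1-\varepsilon)\theta^\star$.
2. Choose $B$ so that $(\bar r+3)/B\le\kappa\varepsilon/4$. This gives the masses required in Appendix C.3.
3. Choose $\ell$ so that $\delta_{\bar r}\le\varepsilon^2+o(1)$. This is possible by Lemmas 7 and 8, since $\Lambda_\ell\ge(1+\kappa/3)^\ell$.

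By (6), the ideal estimate has risk at most $\mathcal E(\theta^\star)+O_K(\varepsilon)+o(1)$. Clipping changes this by $o(1)$, as in Lemma 8.

For two matrices in $\mathcal K$, the mean squared difference of their predictions is $O_K(\min\{1,\|U-U'\|_\mu^2\})$. Predictions are unchanged by rotations. The computed and clipped ideal predictions thus differ by $O_K(\varepsilon^2)+o(1)$ in mean square, which proves the risk bound.

It remains to justify the cost. Iterating $\Phi$ from the constant vector $K^3$ gives a decreasing sequence that stays above $\theta^\star$. Within $d^2$ steps, some iterate satisfies $\theta\le\Phi(\theta)+K^3/d$. By Theorem 1(b), it is within $o(1)$ of $\theta^\star$. By Lemma 2(a), one independent simulated instance estimates the averages in (4) to $o(1)$, which is all that calibration requires.

Lemma 7 needs only a rank $k$ approximation whose expected spectral error is at most a constant times the $(k+1)$st singular value. Randomized subspace iteration provides this in $O(\log d)$ passes [19]. Each pass and each update uses a bounded number of sparse products, solves with $O(k)$ right-hand sides, and factorizations of $d\times O(k)$ matrices. ∎

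## D Proofs of the Corollaries

**Proof of Corollary 1** If $f_x=1$, then $f^T(L+M\theta)f\ge1/c_x+\mu_x\theta_x$. So $(G_\theta)_{xx}$ is at most its value for $\operatorname{diag}(C)$. It follows that $q$, $\Phi$ and $\theta^\star$ are at least their values for $\operatorname{diag}(C)$. The claim follows from (2). ∎

**Proof of Corollary 2** If $\theta^\star\ne0$, Theorem 1(a) gives $\rho(J)\ge1+K^{-3}\min\theta^\star$. So $\limsup\rho(J)\le1$ forces $\max\theta^\star\to0$, by Theorem 1(b). Now apply Theorem 2(i).

Suppose instead that $\liminf\rho(J)>1$, and let $\psi\asymp1$ be the Perron vector from the proof of Lemma 7. With $A=M\theta$, we have $G_\theta=C-CAC+CAG_\theta AC$. Since $1/\tau\ge\omega_0$, for a small constant $t$,

$$\Phi(t\psi)\ge t\rho(J)\psi-O(t^2)\ge t\psi .$$

Hence $\theta^\star\gtrsim1$, and both side averages of $q(\theta^\star)$ are $\gtrsim1$. Their product is $\mathcal E(0)-\mathcal E(\theta^\star)$, so Theorem 2(ii) applies.

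For constant diagonals, $J$ maps into the vectors that are constant on each side. On that two-dimensional space its diagonal entries vanish, and its other entries are $\omega_0Dc_h^2/n_{\rm eff}$ and $\omega_0Dc_w^2/m_{\rm eff}$. Their geometric mean is $N/N^\star$. ∎
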